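# A SHORT PROOF OF THE PERFORMANCE BOUND FOR NONLINEAR BLIND COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a three-step proof of the performance bound of Das and Rajwade for nonlinear blind compressed sensing. The setting is theirs. The sensing matrices are Bernoulli(0.5), the signals and estimates are non-negative with intensity at most $I$, and the Anscombe-transformed noise is treated as centered with variance $1/4$. If the validation residual passes the termination test with tolerance $\varepsilon$ and is close to its expectation, then the mean squared error is $\mathcal O((I+3/8)\varepsilon)$. The proof is a second-moment calculation for one measurement. It needs no concentration inequality and has no failure probability. We add two complements. For a fixed number of iterations and a large validation set, the closeness hypothesis holds with high probability. Under exact Poisson noise, the bound holds with an explicit extra term, which cannot be dropped in general.

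***Index Terms*—** Blind Compressed Sensing, Anscombe Transform, Cross-Validation, Performance Bounds.

## I. INTRODUCTION

Compressed sensing recovers a signal from a few linear measurements by using its sparsity in a dictionary. In the blind version, the dictionary must be learned from those same measurements. Das and Rajwade [1] studied this task under Poisson noise. Their algorithm, NLBCS, fits square roots of the data and stops when the residual on held-out measurements is near the noise level. Their main theorem converts this test into a bound on the reconstruction error.

The proof outlined in [1] has three lemmas. The first subtracts the noise, and the second removes the square roots. The third is a concentration bound that passes from measurement error to signal error, and it is the source of the theorem's failure probability. The details are in a supplement that we have not seen, so our comparisons are with the printed outline. We know of no later proof.

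Several ideas used below have earlier sources. Boufounos, Duarte and Baraniuk [2] introduced held-out measurements as a stopping rule. Ward [3] used them to certify the errors of a finite list of estimates. For linear Gaussian measurements, Zhang et al. [4, Lemma 6] express the mean held-out residual through the squared error and the noise variance. Related identities underlie measurement-splitting losses [5]. Garg et al. [6] analyzed square-root residuals in Poisson compressed sensing with a known basis. Cross-validation under Poisson noise is also the subject of [7], which we have not been able to consult.

In this paper, we observe that *the concentration step of [1] is unnecessary*. The expectation in the theorem already averages over the Bernoulli matrices, so the variance of a single row does the same job. The other two steps are then one line each. They are scalar forms of the first two lemmas of [1], and we prove them afresh. The entire proof is display (3) and the three sentences after it. The later results are complements and play no part in it.

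## II. THEORY

Let $\mathcal V$ index the $N=T-T'$ validation signals $x_i=A\theta_i\in\mathbb R^n$. Each signal is measured by its own matrix, with independent entries uniform on $\{0,1\}$. The measurements are divided into a first block, used for fitting, and $m_2$ held-out rows. We write $\|\cdot\|$ for the $\ell_2$ norm and set $c=3/8$.

### II-A. Estimates and Noise Model

NLBCS computes its iterates from the first blocks alone, and uses the held-out rows to decide when to stop. Let $x_{e,i}=A_e(\theta_i)_e$ be the resulting estimates. We use only the constraints

$$x_i\succeq 0,\qquad x_{e,i}\succeq 0,\qquad \|x_i\|_1\le I,\qquad \|x_{e,i}\|_1\le I. \tag{1}$$

These come from [1, Eq. (1)]. The intensity constraint is omitted there in simulations but is required for the theory.

A row $\phi$ applied to a signal $x$ gives a transformed measurement $z$. Put $u=\phi^Tx$. Given $\phi$, there are two models for $z$:

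- **(A) Anscombe model:** $z=\sqrt{u+c}+\eta$, with $\eta\sim\mathcal N(0,1/4)$.
- **(P) Exact Poisson model:** $z=\sqrt{y+c}$, with $y\sim\mathrm{Poiss}(u)$.

Given the rows, distinct measurements are independent. The analysis in [1, Secs. II-A and II-B] replaces (P) by (A), and that is the setting of its theorem. Example 2 below shows that the bound can fail without this replacement.

### II-B. Termination Condition

For an estimate $x_e$, put $v=\phi^Tx_e$ and define the residual $r=z-\sqrt{v+c}$. By (1), both $u$ and $v$ lie in $[0,I]$.

As in [1], $\mathbb E_{val}$ averages over the validation signals and over all Bernoulli matrices. Explicitly, we hold the estimates fixed, choose $(x,x_e)=(x_i,x_{e,i})$ with $i$ uniform in $\mathcal V$, and draw a fresh row $\phi$ and measurement $z$. Define

$$D=\mathbb E_{val}\|x-x_e\|^2,\qquad R=\mathbb E_{val}[r^2].$$

Let $\widehat R$ be the average of the $m_2N$ squared residuals actually observed on the held-out rows. In the notation of [1], $\widehat E_v=m_2\widehat R$, and the expectation that $\widehat E_v$ is assumed to approximate is $m_2R$. For $\varepsilon>0$, the two hypotheses of [1, Theorem 1] are

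$$\mathcal C:\quad 1\le 4\widehat R\le 1+\varepsilon,\qquad\qquad \mathcal H:\quad 4R\le 4\widehat R+\delta\varepsilon .$$

Condition $\mathcal C$ is the termination test. Condition $\mathcal H$ makes precise the assumption $\widehat R\approx R$. That assumption is used in [1, Lemma 1] with no error term, which is the case $\delta=0$. We allow any $\delta\in[0,1)$.

The conclusion in [1] is that $D=\mathcal O(I\varepsilon/(1-\delta))$ with probability at least $1-\mathcal O(\exp(-\tilde c\,\delta^2m_2\sqrt N))$, for some $\tilde c>0$ and large $N$.

### II-C. Performance Bounds for NLBCS

**Theorem 1.** *Assume (1), Bernoulli(0.5) rows and model (A). Then $D\le4(I+c)(4R-1)$. In particular, whenever $\mathcal C$ and $\mathcal H$ hold,*

$$\mathbb E_{val}\|x-x_e\|^2\le 4(I+c)(1+\delta)\varepsilon\le\frac{4(I+c)\,\varepsilon}{1-\delta}. \tag{2}$$

*Proof.* We have

$$4R-1=4\,\mathbb E_{val}\big(\sqrt{u+c}-\sqrt{v+c}\big)^2\ \ge\ \frac{\mathbb E_{val}(u-v)^2}{I+c}\ \ge\ \frac{D}{4(I+c)}. \tag{3}$$

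The equality holds because, given $i$ and $\phi$, the residual $r$ has mean $\sqrt{u+c}-\sqrt{v+c}$ and variance $1/4$. The first inequality holds because $u-v$ is this difference of roots times their sum, and the sum is at most $2\sqrt{I+c}$. The second holds because, given $i$, the variable $u-v=\sum_j\phi_j(x-x_e)_j$ has variance $\|x-x_e\|^2/4$, and a second moment is at least the variance.

Finally, $\mathcal C$ and $\mathcal H$ give $4R-1\le(1+\delta)\varepsilon$. ∎

**Remarks about the bound:**

(i) This is [1, Theorem 1], with an explicit constant and with probability $1$. For $I\ge1$ we have $4(I+c)\le\frac{11}{2}I$. Example 1 shows that the notation $\mathcal O(I\varepsilon)$ has to be read with $I$ bounded away from zero.

(ii) Only the mean and variance of $\eta$ were used. The proof also works for any distribution of pairs $(x,x_e)$ satisfying (1). Thus $\mathbb E_{val}$ may equally well include an average over a signal population or over the first blocks.

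The relative error bound of [1] follows when the intensities are comparable to $I$.

**Corollary 1.** *In the setting of (2), let $I\ge1$ and $\varepsilon=2\zeta/\sqrt{m_2}$. Suppose that $\|x_i\|_1\ge\kappa I$ for all $i\in\mathcal V$, where $\kappa>0$. Then*

$$\mathbb E_{val}\left[\frac{\|x-x_e\|}{\|x\|}\right]\le\frac1\kappa\sqrt{\frac{11\,\zeta n}{I\sqrt{m_2}\,(1-\delta)}}.$$

*Proof.* Use $\|x\|\ge\kappa I/\sqrt n$, the inequality $\mathbb E_{val}\|x-x_e\|\le\sqrt D$, and (2). ∎

### II-D. Finite Validation Sets

Like [1], Theorem 1 assumes that the observed residual is close to its expectation. For a bounded number of iterations, this assumption can be proved. The argument is Maurer's lower-tail bound for non-negative variables [8], which we include.

**Proposition 1.** *Assume model (A) or (P), and fix $K\ge1$ and $\delta\in(0,1)$. Consider $K$ iterates that satisfy (1) and are computed without the held-out rows or their measurements. Then $\mathcal H$ holds for all of them with probability at least*

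$$1-K\exp\left(-\frac{\delta^2\varepsilon^2m_2N}{32(I+1)^2}\right). \tag{4}$$

*Proof.* Condition on the signals and the iterates, and fix one iterate. Its $m_2N$ squared held-out residuals are independent. Their average is $\widehat R$, which has expectation $R$.

Each of them, say $W=r^2$, satisfies $\mathbb EW^2\le B$, where $B=(I+1)^2$. To see this, use $(\sqrt a-\sqrt b)^2\le|a-b|$. Under (A), the difference $d=\sqrt{u+c}-\sqrt{v+c}$ has $d^2\le I$, so

$$\mathbb E[r^4\mid\phi]=d^4+\tfrac32d^2+\tfrac3{16}\le B.$$

Under (P),

$$\mathbb E[r^4\mid\phi]\le\mathbb E[(y-v)^2\mid\phi]=u+(u-v)^2\le B.$$

Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, every $\lambda>0$ gives

$$\mathbb E e^{\lambda(\mathbb EW-W)}\le e^{\lambda\mathbb EW}\big(1-\lambda\mathbb EW+\lambda^2B/2\big)\le e^{\lambda^2B/2}.$$

Multiply over the residuals and apply Markov's inequality with $\lambda=\tau/B$, where $\tau>0$. This yields

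$$\mathbb P(R-\widehat R>\tau)\le \exp\big(-m_2N\tau^2/(2B)\big).$$

Take $\tau=\delta\varepsilon/4$ and sum over the $K$ iterates. ∎

Consequently, under (A) and with probability at least (4), the bound (2) holds at every one of these iterates that passes $\mathcal C$. This allows the stopping time to depend on the held-out data, and it uses only the matrices actually drawn. For $N\ge(I+1)^4/\varepsilon^4$, the failure probability is at most $K\exp(-\delta^2m_2\sqrt N/32)$. For fixed $K$, this has the form given in [1].

### II-E. Exact Poisson Noise

Without the Anscombe approximation, rows with a small expected count contribute an extra term. Define

$$\beta=\mathbb E_{val}\left[\frac1{\phi^Tx+7/8}\right].$$

**Theorem 2.** *Assume (1), Bernoulli(0.5) rows and model (P). Then $D\le(12I+7)(4R-1+\beta)$. In particular, whenever $\mathcal C$ and $\mathcal H$ hold,*

$$\mathbb E_{val}\|x-x_e\|^2\le(12I+7)\big((1+\delta)\varepsilon+\beta\big).$$

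*Proof.* Condition on $i$ and $\phi$. Put $w=u-v$ and $Q=\mathbb E(y-v)^2=u+w^2$. The second and third central moments of $y$ both equal $u$, so

$$\mathbb E\big[(y+v+2c)(y-v)^2\big]=(u+v+\tfrac34)Q+(2w+1)u\le(2u+|w|+\tfrac74)Q.$$

Here we used $(2w+1)u\le(w+|w|+1)Q$ and $v+w=u$.

Now $y-v=rS$, where $S=\sqrt{y+c}+\sqrt{v+c}$ satisfies $S^2\le2(y+v+2c)$. By the Cauchy–Schwarz inequality,

$$Q^2=\big(\mathbb E[r\,S(y-v)]\big)^2\le\mathbb E[r^2]\,\big(4u+2|w|+\tfrac72\big)\,Q.$$

Hence $4\mathbb E[r^2]\ge Q/(u+|w|/2+7/8)$, which also holds trivially if $Q=0$. Using $|w|/2\le w^2/2+1/8$ and $u,|w|\le I$, we obtain

$$4\mathbb E[r^2]-1\ \ge\ \frac{w^2/2-1}{u+|w|/2+7/8}\ \ge\ \frac{w^2}{3I+7/4}-\frac1{u+7/8}.$$

Average over $i$ and $\phi$, and use $\mathbb E_{val}[w^2]\ge D/4$ as in (3). This gives $4R-1\ge D/(12I+7)-\beta$. The second claim follows from $4R-1\le(1+\delta)\varepsilon$. ∎

**Remark about the extra term:** The quantity $\beta$ is small for signals that are bright and spread over many coordinates. For $x\ne0$ and $a>0$, Hoeffding's inequality [9] states that

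$$\mathbb P\big(\phi^Tx\le\|x\|_1/2-a\big)\le \exp(-2a^2/\|x\|^2).$$

Taking $a=\|x\|_1/4$ gives, for nonzero signals,

$$\beta\le\mathbb E_{val}\left[\frac4{\|x\|_1}+\frac87\exp\left(-\frac{\|x\|_1^2}{8\|x\|^2}\right)\right].$$

Suppose that $\varepsilon\le1$ and that every validation signal has $\|x\|_1\ge1/\varepsilon$ and $\|x\|_1^2/\|x\|^2\ge8\log(1/\varepsilon)$. Then $\beta\le6\varepsilon$, and Theorem 2 gives $D=\mathcal O(I\varepsilon)$ for exact Poisson data.

## III. EXAMPLES

Two examples show that our reading of [1, Theorem 1] cannot be strengthened in the intensity factor or in the noise model. In both, every signal equals $Ie_1$, where $e_1$ is the first coordinate vector.

**Example 1 (the factor $I+c$).** Under (A), let every estimate be zero. Then $D=I^2$ and

$$4R-1=2\big(\sqrt{I+c}-\sqrt c\big)^2\le\frac{2I^2}{I+c}.$$

Thus $D\ge\frac12(I+c)(4R-1)$. The first inequality of Theorem 1 is therefore sharp within a factor of $8$ for every $I>0$. In particular, $I+c$ cannot be replaced by a constant multiple of $I$ as $I\to0$.

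**Example 2 (the term $\beta$).** Under (P), fix $\varepsilon,\delta\in(0,1)$. For large $I$, let every estimate be $v_0e_1$, where $v_0=I-\sqrt{(1+\varepsilon)I}$. If $\phi_1=0$, then $r=0$. If $\phi_1=1$, then

$$r=\frac{y-v_0}{\sqrt{y+c}+\sqrt{v_0+c}},\qquad y\sim\mathrm{Poiss}(I).$$

As $I\to\infty$, the central limit theorem shows that this variable converges in distribution to $\mathcal N(\sqrt{1+\varepsilon}/2,\,1/4)$. Its fourth moment is at most $\mathbb E(y-v_0)^4/v_0^2=\mathcal O(1)$, so its second moment converges to $(2+\varepsilon)/4$. Hence $4R\to1+\varepsilon/2$.

Fix $I$ so large that $1<4R<1+\varepsilon$. By the law of large numbers, $\mathcal C$ and $\mathcal H$ hold with probability tending to $1$ as $N\to\infty$. A run of NLBCS initialized at these estimates then stops at once. Yet $D=(1+\varepsilon)I$, so $D/(I\varepsilon)>1/\varepsilon$. Since $\varepsilon$ is arbitrary, these hypotheses do not imply $D=\mathcal O(I\varepsilon)$ under (P). Here $\beta\to4/7$ as $I\to\infty$, so the term of order $I\beta$ in Theorem 2 has the right size.

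## IV. CONCLUSION

In the Anscombe model of [1], the performance bound for NLBCS follows from the variance of the noise, a difference of squares, and the variance of one Bernoulli row. Concentration is needed only if one also wants to prove the hypothesis $\widehat R\approx R$. Under exact Poisson noise, the bound acquires a term that accounts for low-count measurements. As in [1], all of these bounds apply when the validation test is passed. Whether the iteration reaches such a point is a separate question that we have not addressed.

## V. REFERENCES

[1] R. Das and A. Rajwade, "Nonlinear blind compressed sensing under signal-dependent noise," in *IEEE ICIP*, 2019.

[2] P. Boufounos, M. F. Duarte, and R. Baraniuk, "Sparse signal reconstruction from noisy compressive measurements using cross validation," in *IEEE SSP*, 2007.

[3] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. on Information Theory*, 2009, arXiv:0803.1845.

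[4] J. Zhang, L. Chen, P. T. Boufounos, and Y. Gu, "Cross validation in compressive sensing and its application of OMP-CV algorithm," arXiv:1602.06373, 2016.

[5] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[6] D. Garg, P. Bohra, K. S. Gurumoorthy, and A. Rajwade, "Reconstruction error bounds for compressed sensing under Poisson or Poisson-Gaussian noise using variance stabilization transforms," arXiv:1707.00475, 2017.

[7] S. Rajasekaran and A. Rajwade, "Analyzing cross-validation in compressed sensing with Poisson noise," *Signal Processing*, 2021.

[8] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, no. 1, Article 15, 2003.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
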